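\documentclass[11pt,authoryear]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Ft}{\widetilde{F}_{n,m}}
\newcommand{\Fh}{\widehat{F}_{n,m}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the asymptotics of Bernstein distribution function estimators with data missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

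\begin{abstract}
We consider the Bernstein polynomial of an inverse probability weighted empirical distribution function, with propensities estimated from a discrete covariate. The main result of \citet{GJKO} is that this estimator is asymptotically normal, with a variance that falls below that of its known-propensity version by an explicit amount. We give a short proof of this result, second-order terms included, under weaker smoothness assumptions. The estimator is an average of independent variables plus an explicit remainder, and one conditioning shows that the remainder is small and almost exactly orthogonal to the average. Bias, variance and normality all follow from this step. No series expansion, negative binomial moment or previous result on Bernstein estimators is used. The proof also shows that the original variance expansion needs an error term of order $n^{-2}$, which matters only when the polynomial degree is of larger order than the sample size $n$.
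\end{abstract}

\end{frontmatter}

\section{Introduction}

When some responses in a sample are missing, the empirical cumulative distribution function (CDF) of the others may converge to the wrong limit. If the responses are missing at random (MAR) in the sense of \citet{Rubin}, the defect is repaired by inverse probability weighting (IPW), which goes back to \citet{HT}: each respondent is weighted by the reciprocal of its propensity to respond. Estimated propensities often give more precise results than the true ones; see, e.g., \citet{RRZ} and \citet{HIR}.

For a continuous response in $[0,1]$, more precision can be gained by replacing an empirical CDF with its Bernstein polynomial of degree $m$. \citet{BCC} studied this estimator for complete samples of size $n$. \citet{Leblanc} found that the smoothing lowers the variance by a term of order $n^{-1}m^{-1/2}$, and \citet{Ouimet} corrected the constant in that term and extended the theory to the simplex.

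\citet{GJKO} combined the two techniques. Their main result says that, when the propensities are estimated from a discrete covariate, the two variance reductions add up and the estimator is asymptotically normal (their Proposition~7 and Theorem~10, with the bias in their Proposition~6). Their proof expands the reciprocals of the estimated propensities in an infinite series, and the reciprocals of the cell frequencies in a second one. It then bounds the tails of both series, reduces a double sum over the sample to a single sum, and computes the resulting variances and covariance. The effect of smoothing comes from Lemma~4 of \citet{Ouimet}.

Two other routes are suggested by the literature on estimating a mean. The first uses the classical fact that weighting by inverse response rates amounts to post-stratification \citep[see, e.g.,][]{Little}. The variance is then expressed through expected reciprocals of cell counts, which have to be evaluated accurately, and normality needs a separate argument. In this line of work, \citet{MSY} showed that the variances under post-stratification and under blocking differ by a term of order $n^{-2}$, and \citet{HH} compared true and estimated propensities using the negative moments of \citet{CS}. \citet{ZBHK} gave the exact bias, a variance bound and a central limit theorem for the unsmoothed estimator of a mean. The second route compares the estimator with the augmented IPW average of \citet{RRZ}; see also \citet{Hahn}. The difference is a product of two estimation errors, as is usual for doubly robust estimators \citep[see, e.g.,][]{Kennedy}, so it is of order $n^{-1}$. This gives normality, but the Cauchy--Schwarz inequality then determines the variance only up to $\OO(n^{-3/2})$. The accuracy stated by \citet{GJKO} is $\OO(n^{-5/3})$ at the optimal degree.

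Our proof starts from these two known representations and adds one observation. In the conditional covariance between the augmented average and the remainder, the number of respondents cancels from the denominator, and what is left is a linear function of the cell counts with mean zero. A random denominator survives only in the square of the remainder, where a crude bound is enough. Hence no reciprocal has to be expanded and no expected reciprocal has to be evaluated. A single display, \eqref{eq:key} below, controls the effect of estimating the propensities on the bias, the variance and the limit law. The effect of smoothing is read off from the minimum of two independent binomial variables. Apart from elementary calculus and probability, the only tool is the central limit theorem.

Section~\ref{sec:setup} defines the model and the estimators. Section~\ref{sec:results} states the results, first for known and then for estimated propensities. Section~\ref{sec:summary} discusses the scope of the method, and Section~\ref{sec:proofs} contains the proofs. The acronyms are listed in the appendix.

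\section{The setup}\label{sec:setup}

Let $(X_i,Y_i,\delta_i)$, $1\leq i\leq n$, be independent and identically distributed (i.i.d.) triples. The response $Y_i\in[0,1]$ has CDF $F$, and it is observed if $\delta_i=1$ and missing if $\delta_i=0$. The covariate $X_i$, which may be a vector, is always observed. As in \citet{GJKO}, it takes finitely many values, called cells. For a cell $x$, put
\[
p_x=\PP(X_1=x),\qquad \pi_x=\PP(\delta_1=1\mid X_1=x),\qquad F_x(t)=\PP(Y_1\leq t\mid X_1=x).
\]
The MAR condition is that $\delta_i$ and $Y_i$ are independent given $X_i$.

Cell $x$ contains $N_x=\sum_{i}\ind_{\{X_i=x\}}$ units, of which $M_x=\sum_{i}\delta_i\ind_{\{X_i=x\}}$ are respondents, and its propensity $\pi_x$ is estimated by $M_x/N_x$. The true and estimated weights are thus
\[
W_i=\delta_i/\pi_{X_i},\qquad \widehat{W}_i=\delta_i N_{X_i}/M_{X_i}.
\]
We set $0/0=0$, so that a missing response always has weight zero. With $b_{m,k}(y)=\binom{m}{k}y^k(1-y)^{m-k}$, the \emph{pseudo} and \emph{feasible} Bernstein estimators of $F(y)$ are, respectively,
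\begin{equation}\label{eq:estimators}
\Ft(y)=\frac1n\sum_{i=1}^n W_iG_i,\qquad \Fh(y)=\frac1n\sum_{i=1}^n\widehat{W}_iG_i,
\end{equation}
where
\[
G_i=\sum_{k=0}^m\ind_{\{Y_i\leq k/m\}}\,b_{m,k}(y)\in[0,1].
\]

\section{Results}\label{sec:results}

A point $y\in(0,1)$ is fixed from now on.

\paragraph{Assumptions}
We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]\setlength\itemsep{0em}
\item $\pi_{\min}=\min_x\pi_x>0$. \label{A1}
\item There are finitely many cells, and $p_{\min}=\min_x p_x>0$. \label{A2}
\item $F$ is twice differentiable at $y$. \label{A3}
\item Each $F_x$ is twice differentiable at $y$. \label{A4}
\end{enumerate}
The first two are those of \citet{GJKO}. The last two are weaker than theirs, which require $F\in C^3(0,1)$ and $F_x\in C^2(0,1)$.

\paragraph{Notation}
Limits are taken as $n\to\infty$, and $m=m(n)$ tends to infinity at an arbitrary rate. The constant in $\OO(\cdot)$ depends only on $p_{\min}$ and $\pi_{\min}$. A subscript $y$ allows dependence on $y$ and on the functions involved. We write $a\wedge b=\min(a,b)$, and $\pi$ without a subscript is the usual constant. Put
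\[
c=p_{\min}\pi_{\min}/2,\qquad \rho=(2/e)^{c}<1.
\]
The coefficients of the expansions are those of \citet{GJKO}:
\begin{gather*}
B(y)=\frac{y(1-y)}{2}F''(y),\qquad
V(y)=\sqrt{\frac{y(1-y)}{\pi}}\,\sum_x\frac{p_x}{\pi_x}F_x'(y),\\
\sigma^2(y)=\sum_x\frac{p_x}{\pi_x}F_x(y)-F(y)^2,\qquad
C(y)=\sum_x p_x\frac{1-\pi_x}{\pi_x}F_x(y)^2,
\end{gather*}
and $\nu^2(y)=\sigma^2(y)-C(y)$.

\subsection{Asymptotic properties of the pseudo estimator}

The known-propensity case is the reference for the variance comparison. The next three statements are Propositions~1 and~2 and Theorem~5 of \citet{GJKO}. We reprove them so that the argument is self-contained.

\begin{proposition}[Bias]\label{prop:bias.pseudo}
Under \ref{A1}--\ref{A3},
\[
\Bias(\Ft(y))=m^{-1}B(y)+\oo_y(m^{-1}).
\]
\end{proposition}

\begin{proposition}[Variance]\label{prop:var.pseudo}
Under \ref{A1}--\ref{A4},
\[
\Var(\Ft(y))=n^{-1}\sigma^2(y)-n^{-1}m^{-1/2}V(y)+\oo_y(n^{-1}m^{-1/2}).
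\]
\end{proposition}

\begin{theorem}[Asymptotic normality]\label{thm:pseudo}
Under \ref{A1}--\ref{A4}, if $\sigma^2(y)>0$ and $n^{1/2}m^{-1}\to\lambda\in[0,\infty)$, then
\[
n^{1/2}\{\Ft(y)-F(y)\}\stackrel{d}{\longrightarrow}\mathcal{N}(\lambda B(y),\sigma^2(y)).
\]
\end{theorem}

\subsection{Asymptotic properties of the feasible estimator}

Estimating the propensities changes the bias by an exponentially small amount. This sharpens the bound $\OO(n^{-1})$ in Proposition~6 of \citet{GJKO} and agrees with the exact formula of \citet[Proposition~2]{ZBHK}.

\begin{proposition}[Bias]\label{prop:bias.feasible}
Under \ref{A1}--\ref{A3},
\[
\Bias(\Fh(y))=\Bias(\Ft(y))+\OO(\rho^n)=m^{-1}B(y)+\oo_y(m^{-1})+\OO(\rho^n).
\]
\end{proposition}

The variance, on the other hand, is reduced at first order.

\begin{proposition}[Variance]\label{prop:var.feasible}
Under \ref{A1}--\ref{A4},
\begin{align}
\Var(\Fh(y))
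&=\Var(\Ft(y))-n^{-1}C(y)+\OO_y(n^{-1}m^{-1})+\OO(n^{-2}) \label{eq:var.1}\\
&=n^{-1}\nu^2(y)-n^{-1}m^{-1/2}V(y)+\oo_y(n^{-1}m^{-1/2})+\OO(n^{-2}). \label{eq:var.2}
\end{align}
\end{proposition}

\begin{remark}\label{rem:sharp}
Proposition~7 of \citet{GJKO} is stated without the terms $\OO(n^{-2})$. They are absorbed by the preceding error term in \eqref{eq:var.1} when $m/n$ is bounded, and in \eqref{eq:var.2} when $m/n^2\to0$. This covers the optimal order $n^{2/3}$ and every degree $m\leq n$. Outside these respective ranges, the original formulas are false whenever some cell has $\pi_x<1$ and $0<F_x(y)<1$. We prove this at the end of Section~\ref{sec:proofs}.
\end{remark}

The correction affects neither the mean squared error (MSE) nor the limit law. We obtain Corollary~8 and Theorem~10 of \citet{GJKO} with no added restriction on $m$.

\begin{corollary}[Mean squared error]\label{cor:MSE}
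Under \ref{A1}--\ref{A4},
\begin{align*}
\mathrm{MSE}[\Fh(y)]
&=\mathrm{MSE}[\Ft(y)]-n^{-1}C(y)+\OO_y(n^{-1}m^{-1})+\OO(n^{-2})\\
&=n^{-1}\nu^2(y)-n^{-1}m^{-1/2}V(y)+m^{-2}B^2(y)\\
&\qquad+\oo_y(n^{-1}m^{-1/2}+m^{-2})+\OO(n^{-2}).
\end{align*}
When $B(y)V(y)\neq0$, the explicit terms are smallest for $m\sim\{4nB^2(y)/V(y)\}^{2/3}$, and this degree gives
\[
\mathrm{MSE}[\Fh(y)]=n^{-1}\nu^2(y)-n^{-4/3}\left[\frac{27\,V^4(y)}{256\,B^2(y)}\right]^{1/3}+\oo_y(n^{-4/3}).
\]
\end{corollary}

\begin{theorem}[Asymptotic normality]\label{thm:feasible}
Under \ref{A1}--\ref{A4}, if $\nu^2(y)>0$ and $n^{1/2}m^{-1}\to\lambda\in[0,\infty)$, then
\[
n^{1/2}\{\Fh(y)-F(y)\}\stackrel{d}{\longrightarrow}\mathcal{N}(\lambda B(y),\nu^2(y)).
\]
\end{theorem}

\section{Summary and outlook}\label{sec:summary}

The proof treats the two sources of variance reduction separately. Smoothing is handled by Lemma~\ref{lem:smoothing}, which does not involve the data. The estimation of the propensities is handled by Lemma~\ref{lem:remainder}, which uses only that $G_i$ is a fixed function of $Y_i$ with values in $[0,1]$. That lemma is therefore uniform in $m$ and $y$, and it applies unchanged to the unsmoothed estimator and to smoothing by an integrated nonnegative kernel.

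Our results are pointwise. We have not revisited the integrated error expansions of \citet{GJKO}, which call for some control of $F$ near the endpoints: for $F(t)=\sqrt{t}$, the function $B^2$ is not integrable. The argument also relies on the cells, so it does not cover continuous covariates, which that paper mentions but excludes from its theorems.

\section{Proofs}\label{sec:proofs}

We use the following case of Lindeberg's central limit theorem (CLT); see \citet[Theorem~27.2]{Billingsley}. If, for each $n$, the variables $\xi_{n,1},\ldots,\xi_{n,n}$ are i.i.d.\ and bounded by a constant independent of $n$, and if $\Var(\xi_{n,1})\to s^2>0$, then $n^{-1/2}\sum_i(\xi_{n,i}-\EE[\xi_{n,i}])$ converges in distribution to $\mathcal{N}(0,s^2)$.

\subsection{Proofs for the pseudo estimator}

Let $mS$ and $mS'$ be $\mathrm{Binomial}(m,y)$ variables, independent of each other and of the sample. Then $G_i=\PP(Y_i\leq S\mid Y_i)$ and $G_i^2=\PP(Y_i\leq S\wedge S'\mid Y_i)$. Hence the mean $\mu_x$ and the variance $v_x$ of $G_i$ given $X_i=x$ satisfy
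\begin{equation}\label{eq:moments}
\mu_x=\EE[F_x(S)],\qquad \mu_x^2+v_x=\EE[F_x(S\wedge S')].
\end{equation}
The next lemma expands both expectations. Its first formula is Voronovskaya's theorem \citep[see][Section~1.6.1]{Lorentz}, and the constant in the second is that of \citet[Lemma~4]{Ouimet}.

\begin{lemma}\label{lem:smoothing}
If $\varphi:[0,1]\to\R$ is bounded and twice differentiable at $y$, then
\begin{align}
\EE[\varphi(S)]&=\varphi(y)+\frac{y(1-y)}{2m}\,\varphi''(y)+\oo_y(m^{-1}), \label{eq:one}\\
\EE[\varphi(S\wedge S')]&=\varphi(y)-\sqrt{\frac{y(1-y)}{\pi m}}\,\varphi'(y)+\oo_y(m^{-1/2}). \label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Write $\varphi(t)=\varphi(y)+\varphi'(y)(t-y)+r(t)(t-y)^2$, with $r(y)=\varphi''(y)/2$. The function $r$ is continuous at $y$ by Taylor's theorem, and so it is bounded on $[0,1]$ because $\varphi$ is. Let $Z=m^{1/2}(S-y)$ and $Z'=m^{1/2}(S'-y)$. These variables have mean $0$, variance $y(1-y)$ and fourth moment at most $1$. Since $r(S)\to r(y)$ in $L^2$ by bounded convergence, the Cauchy--Schwarz inequality gives
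\[
m\,\EE[\varphi(S)-\varphi(y)]=\EE[r(S)Z^2]\to r(y)\,y(1-y),
\]
which is \eqref{eq:one}. Next, $2(Z\wedge Z')=Z+Z'-|Z-Z'|$ and $(Z\wedge Z')^2\leq Z^2+Z'^2$, so
\[
m^{1/2}\,\EE[\varphi(S\wedge S')-\varphi(y)]=-\tfrac12\varphi'(y)\,\EE|Z-Z'|+\OO_y(m^{-1/2}).
\]
The variable $Z-Z'$ is bounded in $L^2$ and converges in distribution to $\mathcal{N}(0,2y(1-y))$ by the CLT. Therefore $\EE|Z-Z'|\to2\sqrt{y(1-y)/\pi}$, which gives \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:bias.pseudo} and~\ref{prop:var.pseudo} and Theorem~\ref{thm:pseudo}]
Given $X_i=x$, the weight $W_i$ is independent of $G_i$ and has mean $1$ and second moment $1/\pi_x$. Thus $\Ft(y)$ has mean $\theta=\sum_xp_x\mu_x=\EE[F(S)]$, and
\begin{equation}\label{eq:var.pseudo}
n\Var(\Ft(y))=\sum_xp_x\,\frac{\mu_x^2+v_x}{\pi_x}-\theta^2.
\end{equation}
Proposition~\ref{prop:bias.pseudo} is \eqref{eq:one} for $\varphi=F$. In particular $\theta^2=F(y)^2+\OO_y(m^{-1})$, and Proposition~\ref{prop:var.pseudo} follows from \eqref{eq:var.pseudo}, \eqref{eq:moments} and \eqref{eq:two} for $\varphi=F_x$. Finally, $0\leq W_iG_i\leq1/\pi_{\min}$ and $n^{1/2}\{\theta-F(y)\}\to\lambda B(y)$, so the CLT gives Theorem~\ref{thm:pseudo}.
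\end{proof}

\subsection{Proofs for the feasible estimator}

Write $\Fh(y)=L+R$, where
\[
L=\frac1n\sum_{i=1}^n\{\mu_{X_i}+W_i(G_i-\mu_{X_i})\}
\]
is the augmented IPW average of \citet{RRZ}. Its summands are i.i.d.\ and bounded by $1+1/\pi_{\min}$. Conditioning on $X_i$ as in \eqref{eq:var.pseudo}, we get
\begin{equation}\label{eq:var.L}
\EE[L]=\theta,\qquad n\Var(L)=\sum_xp_x\Big(\mu_x^2+\frac{v_x}{\pi_x}\Big)-\theta^2.
\end{equation}

\begin{lemma}\label{lem:remainder}
Under \ref{A1} and \ref{A2}, uniformly in $m$ and $y$,
\[
\EE[R]=\OO(\rho^n),\qquad \EE[LR]=\OO(\rho^n),\qquad \EE[R^2]=\OO(n^{-2}).
\]
\end{lemma}

\begin{proof}
Let $\bar{G}_x$ be the average of the $G_i$ over the respondents of cell $x$, with $\bar{G}_x=0$ if there are none. Put $\varepsilon_x=\bar{G}_x-\mu_x$ and $D_x=N_x-M_x/\pi_x$. Grouping the units by cell gives $n\Fh(y)=\sum_xN_x(\mu_x+\varepsilon_x)$ and
\[
nL=\sum_x\Big(N_x\mu_x+\frac{M_x}{\pi_x}\,\varepsilon_x\Big),\qquad\text{so that}\qquad nR=\sum_xD_x\varepsilon_x.
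\]
Since $D_x=\sum_i\ind_{\{X_i=x\}}(1-W_i)$ is a sum of i.i.d.\ centered variables,
\begin{equation}\label{eq:D}
\EE[D_x]=0,\qquad \EE[D_x^2]=np_x(1-\pi_x)/\pi_x.
\end{equation}

Let $A$ be the event that $M_x\geq cn$ for every $x$. By Markov's inequality,
\[
\PP(M_x<cn)\leq2^{cn}\,\EE[2^{-M_x}]=2^{cn}(1-p_x\pi_x/2)^n\leq\rho^n,
\]
so $A$ fails with probability $\OO(\rho^n)$. Now condition on $\mathcal{F}=\sigma(X_i,\delta_i:1\leq i\leq n)$, which determines $A$ and all the counts. By the MAR condition, the $G_i$ are then independent with means $\mu_{X_i}$ and variances $v_{X_i}$. On $A$, the $\varepsilon_x$ are therefore conditionally independent and centered, with variances $v_x/M_x$. It follows that, on $A$,
\begin{equation}\label{eq:key}
\EE[R\mid\mathcal{F}]=0,\qquad
\EE[LR\mid\mathcal{F}]=\frac{1}{n^2}\sum_x\frac{v_x}{\pi_x}D_x,\qquad
\EE[R^2\mid\mathcal{F}]=\frac{1}{n^2}\sum_x\frac{v_x}{M_x}D_x^2.
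\end{equation}
Bound $v_x/M_x$ by $1/(cn)$ in the last sum, and take expectations over $A$. The variables $L$, $R$ and $D_x/n$ are bounded by $1+1/\pi_{\min}$, so removing the restriction to $A$ changes each side by $\OO(\rho^n)$. The three claims now follow from \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:bias.feasible} and~\ref{prop:var.feasible} and Corollary~\ref{cor:MSE}]
By Lemma~\ref{lem:remainder}, $\EE[\Fh(y)]=\theta+\OO(\rho^n)$, which proves Proposition~\ref{prop:bias.feasible}. The same lemma gives
\begin{equation}\label{eq:pythagoras}
\Var(\Fh(y))-\Var(L)=\EE[R^2]+\OO(\rho^n)=\OO(n^{-2}).
\end{equation}
Subtracting \eqref{eq:var.L} from \eqref{eq:var.pseudo}, and using $\mu_x=F_x(y)+\OO_y(m^{-1})$ from \eqref{eq:one}, we find
\begin{equation}\label{eq:gain}
n\Var(\Ft(y))-n\Var(L)=\sum_xp_x\frac{1-\pi_x}{\pi_x}\mu_x^2=C(y)+\OO_y(m^{-1}).
\end{equation}
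These two displays prove \eqref{eq:var.1}, and Proposition~\ref{prop:var.pseudo} turns it into \eqref{eq:var.2}. For the corollary, add the squared bias and minimize $m^{-2}B^2(y)-n^{-1}m^{-1/2}V(y)$ over $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
We have
\[
n^{1/2}\{\Fh(y)-F(y)\}=n^{1/2}(L-\theta)+n^{1/2}\{\theta-F(y)\}+n^{1/2}R.
\]
By \eqref{eq:gain} and Proposition~\ref{prop:var.pseudo}, $n\Var(L)\to\nu^2(y)$, so the first term converges in distribution to $\mathcal{N}(0,\nu^2(y))$ by the CLT. The second tends to $\lambda B(y)$ by Proposition~\ref{prop:bias.pseudo}, and the third tends to $0$ in $L^2$ by Lemma~\ref{lem:remainder}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
Using $M_x\leq n$ in \eqref{eq:key}, and then \eqref{eq:D}, we get
\[
\EE[R^2]\geq n^{-2}\sum_xp_x\frac{1-\pi_x}{\pi_x}\,v_x+\OO(\rho^n).
\]
By \eqref{eq:moments} and Lemma~\ref{lem:smoothing}, $v_x\to F_x(y)\{1-F_x(y)\}$. Under the condition of the remark, the difference in \eqref{eq:pythagoras} is therefore of exact order $n^{-2}$. By \eqref{eq:gain} and Proposition~\ref{prop:var.pseudo}, $\Var(L)$ satisfies both \eqref{eq:var.1} and \eqref{eq:var.2} without the term $\OO(n^{-2})$. Hence this term can be dropped from \eqref{eq:var.1} only if $m/n$ is bounded, and from \eqref{eq:var.2} only if $m/n^2\to0$.
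\end{proof}

\appendix

\section{List of acronyms}

\begin{tabular}{ll}
CDF & cumulative distribution function\\
CLT & central limit theorem\\
i.i.d. & independent and identically distributed\\
IPW & inverse probability weighting\\
MAR & missing at random\\
MSE & mean squared error
\end{tabular}

\end{document}
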